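# Global Error Bounds for Pseudo-Monotone Variational Inequality Problems on Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamashita and Fukushima showed that the Moreau-Yosida regularizations of some gap functions give global error bounds for strongly monotone variational inequality problems. For polyhedral constraints, we obtain global bounds without strong monotonicity. If the mapping is real analytic and pseudo-monotone on $R^n$ and a solution exists, then the solution set is a polyhedron and the regularized dual gap function gives a Hölder error bound on the whole space. The solution set may be unbounded, and no coercivity or nondegeneracy is assumed. With a general modulus in place of a power, the result extends to continuous mappings that are pseudo-monotone on the feasible set and consist of finitely many "faithful" pieces. Explicit exponents are given for polynomial mappings that are pseudo-monotone on $R^n$. We also show that the bound fails, already for a monotone affine mapping, on $\Omega\times R^m$ for every compact convex set $\Omega\subset R^m$ that is not a polytope.

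**Key words.** Variational inequality problem, dual gap function, Moreau-Yosida regularization, pseudo-monotonicity, global error bounds.

**AMS subject classifications.** 47H05, 49J40, 90C31, 90C33

**Abbreviated title.** Global error bounds for pseudo-monotone VI

## 1. Introduction

A global error bound guarantees that a point with a small merit value is close to a solution, wherever that point lies. For variational inequalities with a nonlinear mapping, such bounds usually rest on strong monotonicity or on a uniform regularity condition; see [5, Chap. 6]. Without these, the solution set may be unbounded, and a merit function may tend to zero along a sequence that moves away from it. This paper shows that, for linear constraints and a large class of pseudo-monotone mappings, a merit function of Yamashita and Fukushima [19] never behaves in this way.

Let $S\subset R^n$ be closed and convex, and let $F:R^n\to R^n$ be continuous. The variational inequality problem (VIP) asks for $x\in S$ with
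$$\langle F(x),y-x\rangle\ge0\quad\text{for all }y\in S.$$
We denote its solution set by $X$ and put $d(x)=\operatorname{dist}(x,X)$. The mapping $F$ is pseudo-monotone on a set $C$ if, for $x,y\in C$, the inequality $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$.

We first recall the functions studied in [19]. For $\alpha,\beta\ge0$, let
$$f(x;\alpha)=\sup_{y\in S}\{\langle F(x),x-y\rangle-\alpha\|x-y\|^2\},\qquad h(x;\beta)=\sup_{y\in S}\{\langle F(y),x-y\rangle+\beta\|x-y\|^2\}.$$
For $\lambda>0$, their Moreau-Yosida regularizations are
$$\phi_f(x;\alpha,\lambda)=\inf_{z\in S}\{f(z;\alpha)+\lambda\|x-z\|^2\},\qquad \phi_h(x;\beta,\lambda)=\inf_{z\in S}\{h(z;\beta)+\lambda\|x-z\|^2\}.$$
Suppose that $F$ is strongly monotone on $S$ with modulus $\mu$, that $0\le\alpha<\mu$ and that $0<\beta\le\mu$. Theorems 4.1 and 4.2 of [19] then state that both regularizations lie between two positive multiples of $d(x)^2$ on $R^n$.

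From now on $\lambda>0$ is fixed, and $f,h,\phi_f,\phi_h$ denote the functions with $\alpha=\beta=0$. Section 6 explains this choice. If $F$ is pseudo-monotone on $S$ and $X\ne\emptyset$, then $\phi_h$ is convex and differentiable, and it vanishes exactly on $X$ [19, Theorem 2.1 and Proposition 2.2]. No error bound is given in [19] in this generality.

Several results avoid strong monotonicity.

- Mangasarian and Shiau [14] give a global bound for monotone linear complementarity problems.
- For minimization problems, global Hölder bounds are known for convex piecewise quadratic functions [11] and for convex polynomials on polyhedra [8, 20]. See also [3] for analytic systems.
- Luo and Tseng [13] and Tseng [18] obtain local bounds for mappings formed from a strongly monotone mapping and a linear one.
- The Łojasiewicz inequality gives bounds on compact sets for analytic systems [12] and for polynomial VIP [4]. An example in [4] shows that the latter bounds need not be global.
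- Marcotte and Zhu [15] relate bounds for $h$ to weak sharpness of $X$. The bounds for D-gap functions in [9, 10] allow nonmonotone mappings, under regularity conditions on generalized derivatives.

Our main result, Theorem 3.1, implies the following. *If $S$ is a polyhedron, $F$ is real analytic and pseudo-monotone on $R^n$, and $X\neq\emptyset$, then there are $c>0$ and an integer $k\ge2$ such that*
$$c\min\{d(x),d(x)^k\}\le\phi_h(x)\le\lambda\, d(x)^2\quad\text{for all }x\in R^n. \tag{1}$$
For monotone $F$, the same holds for $\phi_f$. The theorem also covers a class of mappings that are only continuous, with a general modulus in place of the power. To our knowledge, no global bound has been published for these classes when $X$ is unbounded. This is the difficult case, since for bounded $X$ the convexity of $\phi_h$ turns a bound near $X$ into a global one.

Unlike [19], we restrict $S$ to be polyhedral, impose a structural condition on $F$, and obtain less than quadratic growth. Examples will show that, without strong monotonicity, none of these restrictions can simply be removed.

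Section 2 describes the solution set, and Section 3 proves the main theorem. Section 4 shows that, for a polynomial mapping of degree $\nu\ge1$, one may take $k=\nu+3$ in (1), and $k=\nu+1$ if the mapping is monotone on $R^n$. Section 5 contains the counterexamples.

## 2. Faithful mappings and their solution sets

For $y\in R^n$, define the affine function
$$\ell_y(x)=\langle F(y),x-y\rangle .$$
For a closed convex set $C$, let
$$\operatorname{Sol}(C)=\{x\in C\mid \ell_x(y)\ge0\text{ for all }y\in C\}.$$
Thus $X=\operatorname{Sol}(S)$ and $h=\sup_{y\in S}\ell_y$. If $A$ is an affine subspace, then $\operatorname{Sol}(A)$ consists of the points $z\in A$ at which $F(z)$ is orthogonal to $A-A$. The letter $c$ denotes positive constants that depend only on the data and may change from line to line.

We begin with the classical lemma of Minty, in its pseudo-monotone form [7].

**Lemma 2.1** *Let $C$ be closed and convex.*

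*(a) If $x\in C\setminus\operatorname{Sol}(C)$, then there are points $y\in C$ arbitrarily close to $x$ with $\ell_y(x)>0$.*

*(b) If $F$ is pseudo-monotone on $C$, then $\operatorname{Sol}(C)=\{x\in C\mid\ell_y(x)\le0\text{ for all }y\in C\}$. In particular, this set is closed and convex.*

**Proof.** Take $y'\in C$ with $\ell_x(y')<0$ and put $y=x+t(y'-x)$. Then $\ell_y(x)=-t\langle F(y),y'-x\rangle>0$ for small $t>0$. This proves (a) and one inclusion in (b). The other inclusion follows from the definition of pseudo-monotonicity. □

The name in the next definition is borrowed from Rockafellar's faithfully convex functions [17].

**Definition 2.1** A continuous mapping of $R^n$ into itself is *faithful* if it is pseudo-monotone on $R^n$ and its solution set on each affine subspace is either empty or an affine subspace. The mapping $F$ is *piecewise faithful* on $S$ if $S$ is a union of nonempty polyhedra $S_1,\dots,S_m$ and $F$ agrees on each $S_i$ with a faithful mapping $F_i$.

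**Proposition 2.1** *The following mappings are faithful:*

*(a) every real analytic mapping that is pseudo-monotone on $R^n$;*

*(b) every mapping $F(x)=L^TH(Lx)+Kx+q$, where $L$ is any matrix, $K$ is skew-symmetric, and $H$ is continuous and strictly monotone on the whole space;*

*(c) the product of a faithful mapping and a positive continuous function.*

**Proof.** Let $z,z'$ be distinct points of $\operatorname{Sol}(A)$, where $A$ is an affine subspace. We must show that the line through them lies in $\operatorname{Sol}(A)$.

In case (a), Lemma 2.1 shows that the projection of $F$ onto $A-A$ vanishes on $[z,z']$. By analyticity it vanishes on the line. In case (b), $F$ is monotone, and $\langle F(z)-F(z'),z-z'\rangle=0$ gives $Lz=Lz'$. Hence $F$ is affine on the line, and the same conclusion follows. In case (c), the factor changes neither pseudo-monotonicity nor any solution set. □

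By (b), a faithful mapping need not be locally Lipschitz. Every continuous piecewise affine mapping that is monotone on $R^n$ is piecewise faithful on any polyhedron, because its full-dimensional pieces have positive semidefinite matrices.

The next lemma passes from affine subspaces to polyhedra. Its first step is a form of facial reduction [2].

**Lemma 2.2** *Let $F$ be faithful, let $S$ be a polyhedron, and let $\bar x\in X$. Choose generators $u^1,\dots,u^s$ of the cone generated by $S-\bar x$, with $\bar x+u^j\in S$. Then there are $y^1,\dots,y^l\in S$ such that the sets*
$$Q=\{x\in S\mid\ell_{y^i}(x)\le0,\ i=1,\dots,l\},\qquad Z=\operatorname{Sol}(\operatorname{aff}Q),$$
$$H_j^\pm=\{z\in Z\mid\pm\langle F(z),u^j\rangle\ge0\},\qquad N_j=H_j^+\cap H_j^-$$
*have the following properties.*

*(a) $Z$ is an affine subspace, and $X\subset\operatorname{Sol}(Q)=Q\cap Z$.*

*(b) $N_j=Z\cap\operatorname{Sol}(Z+Ru^j)$. This set is empty or an affine subspace, and the sets $H_j^\pm$ are polyhedra.*

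*(c) $X=Q\cap Z\cap H_1^+\cap\dots\cap H_s^+$. In particular, $X$ is a polyhedron.*

**Proof.** (a) Start with $Q_0=S$. If there is a point $y\in\operatorname{Sol}(Q_i)$ such that $\ell_y$ is not identically zero on $Q_i$, put
$$y^{i+1}=y,\qquad Q_{i+1}=\{x\in Q_i\mid\ell_y(x)\le0\}.$$
Since $\ell_y\ge0$ on $Q_i$, the set $Q_{i+1}$ is a proper face of $Q_i$. It contains $\operatorname{Sol}(Q_i)$ by Lemma 2.1, so $\operatorname{Sol}(Q_i)\subset\operatorname{Sol}(Q_{i+1})$.

The dimension drops at each step, so the process stops at a polyhedron $Q$ with $X\subset\operatorname{Sol}(Q)$. For each $z\in\operatorname{Sol}(Q)$, the function $\ell_z$ vanishes on $Q$ and hence on $\operatorname{aff}Q$. Thus $\operatorname{Sol}(Q)\subset Q\cap Z$, and the reverse inclusion is clear. The set $Z$ contains $\bar x$, so it is an affine subspace by faithfulness.

(b) For $z\in Z$, the vector $F(z)$ is orthogonal to $Z-Z$. This gives the formula for $N_j$, and faithfulness shows that $N_j$ is empty or affine. The set $Z\setminus N_j$ is therefore empty, connected, or a union of two open half-spaces of $Z$. The continuous function $\langle F(\cdot),u^j\rangle$ has constant sign on each component. Hence each of $H_j^\pm$ is empty, $N_j$, a closed half-space of $Z$, or $Z$.

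(c) Let $z\in Q\cap Z$. Since $\bar x\in Q$, we have $\ell_z(y)=\langle F(z),y-\bar x\rangle$ for all $y$. Thus $z\in X$ if and only if $\langle F(z),u^j\rangle\ge0$ for every $j$. □

## 3. Global error bounds

A *modulus* is a nondecreasing function $\rho:[0,\infty)\to[0,\infty)$ such that $\rho(t)\to0$ as $t\downarrow0$ and $\rho(t)=O(t)$ as $t\to\infty$. It is a *Hölder modulus* if $\rho(t)\le c(t+t^{1/k})$ for some integer $k\ge2$. Both classes are closed under sums, positive multiples and composition.

We use three known facts.

- Hoffman's theorem [6] bounds the distance to the solution set of a consistent finite linear system by a constant times the largest violation. In particular, polyhedra $P_i$ with a common point satisfy $\operatorname{dist}(x,\bigcap_iP_i)\le c\max_i\operatorname{dist}(x,P_i)$ for all $x$.
- If finitely many nonempty polyhedra $P_i$ have no common point, then $\max_i\operatorname{dist}(x,P_i)$ is bounded away from zero. Indeed, in the maximum norm its minimization is a linear program.
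- The Łojasiewicz inequality [1, Theorem 6.4] states that if $a,b$ are continuous subanalytic functions on a compact subanalytic set and $a^{-1}(0)\subset b^{-1}(0)$, then $|b|^k\le c|a|$ for some $k$.

Real analytic mappings and semialgebraic mappings are subanalytic. Maximizing a continuous subanalytic function over a polytope in some of its variables preserves subanalyticity.

For a compact set $B$, put
$$h_B(x)=\max\Big\{0,\ \max_{y\in B}\ell_y(x)\Big\}.$$
This function is convex and Lipschitz on all of $R^n$. If $B\subset S$, then $h_B\le h$ on $S$. The main point of the proof is that, for a faithful mapping, a single compact set $B$ suffices even when $X$ is unbounded.

Call $(P,C,N)$ an *admissible triple* if $P\subset C$ are polyhedra, $N$ is an affine subspace that meets $P$, and
$$\ell_y\le0\text{ on }N\text{ for every }y\in\operatorname{aff}C,\qquad P\cap\operatorname{Sol}(C)\subset N. \tag{2}$$

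**Lemma 3.1** *For an admissible triple, there are a polytope $B\subset C$ and a modulus $\rho$ such that*
$$\operatorname{dist}(x,N)\le\rho(h_B(x))\quad\text{for all }x\in P.$$
*If $F$ is subanalytic, $\rho$ can be chosen Hölder.*

**Proof.** Place the origin in $N\cap P$, and let $\pi$ be the orthogonal projection onto $N^\perp$. Then $\operatorname{dist}(x,N)=\|\pi x\|$. An affine function that is bounded above on $N$ is constant on $N$. Hence (2) gives
$$\ell_y(x)=\ell_y(\pi x)\quad\text{for all }y\in C,\ x\in R^n. \tag{3}$$

The set $W=\pi P$ is a polyhedron containing $0$. By lifting the vertices of $W\cap[-1,1]^n$ to $P$, we find $R_0$ such that each $p\in W$ with $\|p\|\le1$ equals $\pi x$ for some $x\in P$ with $\|x\|\le R_0$. Put
$$B=C\cap[-R_0-1,R_0+1]^n .$$
If $p\ne0$, its lift $x$ is not in $\operatorname{Sol}(C)$, by (2). Lemma 2.1(a) and (3) then give $h_B(p)=h_B(x)>0$. Also $h_B(0)=0$. By compactness, the bounded nondecreasing function
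$$\rho_0(t)=\max\{\|p\|\mid p\in W,\ \|p\|\le1,\ h_B(p)\le t\}$$
tends to zero with $t$. In the subanalytic case it is a Hölder modulus, by the Łojasiewicz inequality.

For $p\in W$ with $\|p\|>1$, convexity and compactness give $h_B(p)\ge\|p\|\,h_B(p/\|p\|)\ge c\|p\|$. Thus $\rho(t)=\rho_0(t)+t/c$ has the required property. □

**Lemma 3.2** *In the setting of Lemma 2.2, the triple $(Q,Q,Z)$ is admissible. Let*
$$P_j=Q\cap H_j^-,\qquad C_j=S\cap(Z+Ru^j).$$
*If $P_j\neq\emptyset$, then $(P_j,C_j,N_j)$ is also admissible.*

**Proof.** The first assertion follows from Lemma 2.2(a) and from Lemma 2.1(b) applied on $\operatorname{aff}Q$.

For the second, the segment from $\bar x\in H_j^+$ to a point of $P_j$ lies in $Q\cap Z$ and contains a zero of $\langle F(\cdot),u^j\rangle$. So $N_j$ meets $P_j$. The first condition in (2) follows from Lemma 2.2(b) and from Lemma 2.1(b) applied on $Z+Ru^j$. Finally, let $z\in P_j\cap\operatorname{Sol}(C_j)$. Since $\bar x+u^j\in C_j$, we have
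$$0\le\ell_z(\bar x+u^j)=\langle F(z),u^j\rangle\le0,$$
and hence $z\in N_j$. □

These lemmas settle the case of a single faithful piece.

**Proposition 3.1** *Let $F$ be faithful, let $S$ be a polyhedron, and let $X\ne\emptyset$. Then there are a compact set $B\subset S$ and a modulus $\rho$ such that*
$$d(x)\le\rho\big(h_B(x)+\operatorname{dist}(x,S)\big)\quad\text{for all }x\in R^n.$$
*If $F$ is subanalytic, $\rho$ can be chosen Hölder.*

**Proof.** Apply Lemma 3.1 to the triples of Lemma 3.2. Let $\rho_1$ be the sum of the resulting moduli. Let $B$ be the union of the resulting polytopes and the points $y^1,\dots,y^l$.

Fix $x$ and put $e=h_B(x)+\operatorname{dist}(x,S)$. By Hoffman's theorem, there is $x'\in Q$ with $\|x-x'\|\le ce$. Since $h_B$ is Lipschitz, $h_B(x')\le ce$, and so $\operatorname{dist}(x',Z)\le\rho_1(ce)$. Hoffman's theorem now gives $z\in Q\cap Z$ with
$$\|x-z\|\le ce+c\rho_1(ce)=:\rho_2(e).$$

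For each $j$, either $z\in H_j^+$ or $z\in P_j$. In the second case,
$$\operatorname{dist}(z,H_j^+)\le\operatorname{dist}(z,N_j)\le\rho_1(h_B(z))\le\rho_1(e+c\rho_2(e)).$$
By Lemma 2.2(c) and Hoffman's theorem,
$$d(x)\le\rho_2(e)+c\rho_1(e+c\rho_2(e)).$$
The right-hand side is a modulus in $e$, and it is Hölder if $\rho_1$ is. □

The next lemma carries a bound on $S$ over to the whole space, in the manner of [19].

**Lemma 3.3** *Let $F$ be pseudo-monotone on $S$ and let $X\ne\emptyset$. Suppose that $\rho$ is a modulus with $d(z)\le\rho(h(z))$ for all $z\in S$ at which $h$ is finite. Then, for all $x\in R^n$,*
$$d(x)\le\rho(\phi_h(x))+\sqrt{\phi_h(x)/\lambda},\qquad\phi_h(x)\le\lambda d(x)^2 .$$
*If $F$ is monotone on $S$, then $\phi_h\le\phi_f\le\lambda d^2$.*

**Proof.** The functions $h$ and $f$ vanish on $X$, which gives the upper bounds. Since $h$ is lower semicontinuous and nonnegative on $S$, the infimum defining $\phi_h(x)$ is attained at some $z\in S$. Both $h(z)$ and $\lambda\|x-z\|^2$ are at most $\phi_h(x)$, and $d(x)\le d(z)+\|x-z\|$. This proves the first inequality. For monotone $F$, we have $h\le f$ on $S$. □

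We can now prove the main result.

**Theorem 3.1** *Let $S$ be a polyhedron, let $F$ be pseudo-monotone and piecewise faithful on $S$, and let $X\ne\emptyset$.*

*(a) The set $X$ is a polyhedron.*

*(b) There is a modulus $\rho$ such that $d(x)\le\rho(\phi_h(x))$ for all $x\in R^n$.*

*(c) If the pieces $F_i$ are subanalytic, then there are $c>0$ and an integer $k\ge2$ such that*
$$c\min\{d(x),d(x)^k\}\le\phi_h(x)\le\lambda d(x)^2\quad\text{for all }x\in R^n.$$
*In particular, this holds if $F$ is real analytic and pseudo-monotone on $R^n$.*

*(d) If $F$ is monotone on $S$, then (b) and (c) also hold with $\phi_f$ in place of $\phi_h$.*

**Proof.** Put $X_i=\operatorname{Sol}(S_i)$. By Lemma 2.2 applied to $F_i$, each $X_i$ is empty or a polyhedron. For $x\in S$, we claim that
$$x\in X\iff x\in X_i\text{ for every }i\text{ with }x\in S_i. \tag{4}$$
The forward implication is clear. For the converse, let $y\in S$. For small $t>0$, the point $x+t(y-x)$ lies in a piece that contains $x$, and so $\ell_x(y)\ge0$.

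By (4), $X$ is a finite union of sets defined by finitely many strict and nonstrict linear inequalities. Being closed, it is a finite union of polyhedra. Being also convex, it is a polyhedron [16, Theorem 19.6]. This proves (a).

We next fix some constants. Let $I=\{i\mid S_i\cap X\ne\emptyset\}$, so that $X_i\ne\emptyset$ for $i\in I$. Apply Proposition 3.1 to $F_i$ and $S_i$ for each $i\in I$. The compact set obtained lies in $S_i$, where $F_i=F$. Hence there is a modulus $\rho_1$ such that
$$\operatorname{dist}(x,X_i)\le\rho_1\big(h(x)+\operatorname{dist}(x,S_i)\big) \tag{5}$$
for all $i\in I$ and all $x\in S$ with $h(x)<\infty$. By the two facts on polyhedra recalled above, there are $\eta>0$ and $\kappa\ge1$ with the following properties:

(i) the distance between $S_i$ and $X$ exceeds $2\eta$ for every $i\notin I$;

(ii) if $\emptyset\ne J\subset I$ and $\max_{i\in J}\operatorname{dist}(x,X_i)\le\tau\le\eta$, then $\bigcap_{i\in J}X_i$ contains a point within distance $\kappa\tau$ of $x$.

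Define moduli by
$$\sigma_0=0,\qquad\sigma_{j+1}(t)=\sigma_j(t)+\kappa\rho_1(t+\sigma_j(t)),$$
and choose $t_0>0$ with $\sigma_m(t_0)<\eta$.

Let $x\in S$ satisfy $d(x)\le\eta$ and $t:=h(x)\le t_0$. The index sets
$$J_j=\{i\mid\operatorname{dist}(x,S_i)\le\sigma_j(t)\},\qquad j=0,\dots,m,$$
are nonempty and increasing, and they are contained in $I$ by (i). There are only $m$ pieces, so $J_j=J_{j+1}$ for some $j<m$. By (5) and (ii), there is a point $x'\in\bigcap_{i\in J_j}X_i$ with $\|x-x'\|\le\sigma_{j+1}(t)$. Every piece containing $x'$ has its index in $J_{j+1}=J_j$. Thus $x'\in X$ by (4), and
$$d(x)\le\sigma_m(h(x))<\eta .$$

In particular, $h>t_0$ at every point of $S$ with $d=\eta$. If $x\in S$ and $d(x)\ge\eta$, the convexity of $h$ on the segment from $x$ to its projection onto $X$ gives $h(x)\ge t_0d(x)/\eta$. The same inequality is trivial if $d(x)\le\eta$ and $h(x)>t_0$. We have therefore shown that
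$$d(x)\le\sigma_m(h(x))+\eta h(x)/t_0$$
at every $x\in S$ where $h$ is finite. If the $F_i$ are subanalytic, all the moduli used are Hölder.

Parts (b), (c) and (d) now follow from Lemma 3.3 and Proposition 2.1(a). For (c), note that $d\le c(\phi_h+\phi_h^{1/k})$ implies $\phi_h\ge\min\{d/(2c),(d/(2c))^k\}$. □

The theorem also strengthens the result on stationary points in [19, Theorem 2.4] for this class of problems.

**Corollary 3.1** *Under the assumptions of Theorem 3.1, every sequence $\{x^j\}$ with $\nabla\phi_h(x^j)\to0$ satisfies $d(x^j)\to0$, whether or not it is bounded.*

**Proof.** Convexity gives $\phi_h(x)\le\|\nabla\phi_h(x)\|\,d(x)$. Let $\varepsilon>0$. By Theorem 3.1(b), $\phi_h$ is bounded away from zero on the set where $d\ge\varepsilon$. Since $\rho(t)=O(t)$ at infinity, $d\le c_\varepsilon\phi_h$ on that set for some $c_\varepsilon>0$. Hence $\|\nabla\phi_h\|\ge1/c_\varepsilon$ there. □

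## 4. Polynomial and monotone analytic VIP

This section gives explicit values of the exponent $k$. If $p(t)=\sum_{i\le\nu}a_it^i$ and $0<\tau\le1$, then the equivalence of norms, applied to the polynomial $t\mapsto p(\tau t)$, gives
$$\max_{0\le t\le\tau}|p(t)|\ge c_\nu\,\tau^\nu\sum_i|a_i|. \tag{6}$$

We first refine Lemma 3.1 for smooth mappings.

**Lemma 4.1** *Let $F$ be twice continuously differentiable, and let $(P,C,N)$ be admissible. Fix $o\in N\cap P$ and put $g(y)=\langle F(y),y-o\rangle$. Then there are a polytope $B\subset C$ containing $o$ and constants $r,\theta,\varepsilon_0,c>0$ with the following property. For each $x\in P\setminus N$, with $\delta=\operatorname{dist}(x,N)/r$, there is $v\in P\cap B$ such that:*

*(a) $\ell_y(x)=\ell_y(o+\delta(v-o))$ for all $y\in C$;*

*(b) for each $\varepsilon\in(0,\varepsilon_0]$, there is $y\in B$ with $\|y-v\|\le c\varepsilon$ and*
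$$\ell_y(x)\ge\theta\delta\varepsilon-2g(v)-c\varepsilon^2 .$$

**Proof.** Take $o=0$, and let $\pi,W,R_0,B$ be as in the proof of Lemma 3.1. Choose $r\in(0,1]$ so that the polyhedron $W$ agrees with the cone it generates on the closed ball of radius $r$. Put
$$V=\{v\in P\mid\|\pi v\|=r,\ \|v\|\le R_0\}.$$
For $x\in P\setminus N$, there is $v\in V$ with $\pi x=\delta\pi v$. Then (3) gives (a).

The compact set $V$ does not meet $\operatorname{Sol}(C)$, and $B$ contains a neighborhood in $C$ of each point of $V$. So there is $\theta>0$ with $\min_{y\in B}\ell_v(y)\le-2\theta$ for all $v\in V$. Let $v+u$ be a minimizer, and put $y=v+\varepsilon u$. There is $\varepsilon_0\in(0,1]$, independent of $v$, such that $y\in B$ and $\langle F(y),u\rangle\le-\theta$ for $0<\varepsilon\le\varepsilon_0$.

By (2), $g\ge0$ on $\operatorname{aff}C$. Therefore
$$g(y)\le g(v+\varepsilon u)+g(v-\varepsilon u)\le2g(v)+c\varepsilon^2 .$$
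Since $\delta v-y=(\delta-1)y-\delta\varepsilon u$, we obtain
$$\ell_y(x)=(\delta-1)g(y)-\delta\varepsilon\langle F(y),u\rangle\ge\theta\delta\varepsilon-g(y).$$
These two inequalities prove (b). □

**Theorem 4.1** *Let $S$ be a polyhedron, let $F$ be a polynomial mapping of degree at most $\nu$ that is pseudo-monotone on $R^n$, and let $X\ne\emptyset$. Then (1) holds with $k=\nu+3$.*

**Proof.** The mapping $F$ is faithful, so we may use the notation of Lemmas 2.2 and 3.2. Let $B\subset S$ be the union of the polytopes that Lemma 4.1 gives for the triples of Lemma 3.2. Fix $x\in S$ with $e=h(x)<\infty$. As in Proposition 3.1, there is $x'\in Q$ with $\|x-x'\|\le ce$ and $h_B(x')\le ce$. We first show that
$$\operatorname{dist}(x',Z)\le c\,(e+e^{1/(\nu+3)}). \tag{7}$$

Suppose that $x'\notin Z$, and apply Lemma 4.1 to $(Q,Q,Z)$ and $x'$, with the origin placed at $o$. Assume first that $\delta\le1$. Taking $\varepsilon$ to be a small fixed multiple of $\delta$ in part (b) gives
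$$h_B(x')\ge c_1\delta^2-2g(v) \tag{8}$$
for a constant $c_1>0$. The polynomial $p(t)=\langle F(tv),v\rangle$ has degree at most $\nu$. It is nonnegative for $t\ge0$, because $tp(t)=g(tv)$, and $p(1)=g(v)$. By part (a), $\ell_{tv}(x')=(\delta-t)p(t)$ for $0\le t\le1$. Maximizing over $0\le t\le\delta/2$ and using (6), we get
$$h_B(x')\ge c_2\delta^{\nu+1}g(v) \tag{9}$$
for a constant $c_2>0$. Use (8) if $g(v)\le c_1\delta^2/4$, and (9) otherwise. In both cases $h_B(x')\ge c\delta^{\nu+3}$.

If $\delta>1$, apply this estimate to $x'/\delta\in Q$. It uses only functions $\ell_y$ with $y\in Q$, and these satisfy $\ell_y(0)\le0$. Hence $\ell_y(x')\ge\delta\,\ell_y(x'/\delta)$, and $h_B(x')\ge c\delta$. This proves (7).

By Hoffman's theorem, there is $z\in Q\cap Z$ with $\|x'-z\|\le c\operatorname{dist}(x',Z)$. Suppose that $z\notin H_j^+$. Then $z\in P_j\setminus N_j$, and we apply Lemma 4.1 to $(P_j,C_j,N_j)$ and $z$. The new points $v$ and $o$ both lie in $Z$. Hence $g(v)=0$ and $\langle F(v),x'-z\rangle=0$. For the point $y$ of part (b), it follows that
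$$h_B(x')\ge\ell_y(z)+\langle F(y)-F(v),x'-z\rangle\ge\theta\delta\varepsilon-c\varepsilon^2-c\varepsilon\|x'-z\| .$$
Here $\delta=\operatorname{dist}(z,N_j)/r$. Dividing by $\varepsilon$ and optimizing over $\varepsilon\in(0,\varepsilon_0]$ gives
$$\operatorname{dist}(z,H_j^+)\le\operatorname{dist}(z,N_j)\le c\,(e+\sqrt e+\|x'-z\|).$$
Together with (7), Lemma 2.2(c) and Hoffman's theorem, this yields $d(x)\le c(e+e^{1/(\nu+3)})$. Lemma 3.3 completes the proof. □

For monotone mappings, a decomposition gives a better exponent. It is the analogue for monotone mappings of the representation of faithfully convex functions in [17].

**Lemma 4.2** *Let $G$ be continuously differentiable and monotone on $R^n$, with $G(0)=0$. Then*
$$E=\{v\mid\langle G(tv),v\rangle=0\text{ for all }t\in R\}$$
*is a linear subspace. Let $\pi$ be the orthogonal projection onto $E^\perp$. There is a skew-symmetric matrix $K$ such that $H(x)=G(x)-Kx$ satisfies $H(x)=H(\pi x)\in E^\perp$ for all $x$.*

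**Proof.** Let $v\in E$. Monotonicity at $y$ and $tv$ gives
$$\langle G(tv),y\rangle+t\langle G(y),v\rangle\le\langle G(y),y\rangle\quad\text{for all }t\in R,\ y\in R^n.$$
Taking for $y$ the coordinate vectors and their negatives shows that $\|G(tv)\|=O(|t|)$ as $|t|\to\infty$. Let $b_\pm$ be cluster points of $G(tv)/t$ as $t\to\pm\infty$. Then
$$\langle b_+,y\rangle\le-\langle G(y),v\rangle\le\langle b_-,y\rangle\quad\text{for all }y.$$
Thus $b_+=b_-$, and $y\mapsto\langle G(y),v\rangle$ is linear.

Let $J(y)$ be the Jacobian of $G$ at $y$. Linearity gives $J(y)^Tv=J(0)^Tv$ and $\langle J(y)v,v\rangle=\langle G(v),v\rangle=0$. The matrix $J(y)+J(y)^T$ is positive semidefinite, so it annihilates $v$. Conversely, a vector annihilated by all these matrices lies in $E$. Hence $E$ is their common kernel.

Put $K=(J(0)-J(0)^T)/2$. For $v\in E$, the relations just obtained give $J(y)v=Kv$ and $J(y)^Tv=K^Tv$ for all $y$. The first shows that $H$ is constant along $E$. The second, with $H(0)=0$, shows that $H$ takes its values in $E^\perp$. □

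**Theorem 4.2** *Let $S$ be a polyhedron, let $F$ be real analytic and monotone on $R^n$, and let $\bar x\in X$. Put*
$$p_v(t)=\langle F(\bar x+tv)-F(\bar x),v\rangle .$$
*There is an integer $k\ge2$ such that, for every $v$, the relation $p_v(t)=O(t^k)$ as $t\to0$ implies $p_v\equiv0$. For any such $k$, there is $c>0$ with*
$$c\min\{d(x),d(x)^k\}\le\phi_h(x)\le\phi_f(x)\le\lambda d(x)^2\quad\text{for all }x\in R^n.$$
*In particular, one may take $k=\nu+1$ if $F$ is a polynomial mapping of degree $\nu\ge1$.*

**Proof.** Take $\bar x=0$, put $q=F(0)$, and apply Lemma 4.2 to $F-q$. Then
$$F(x)=q+Kx+H(\pi x),\qquad p_v=p_{\pi v}.$$
For $j=2,3,\dots$, consider the set of unit vectors $w\in E^\perp$ with $p_w(t)=O(t^j)$. These sets are compact and decreasing, and their intersection is empty by analyticity. So one of them is empty, which proves that $k$ exists.

Fix such a $k$. For unit vectors $w\in E^\perp$, the Taylor polynomials of $p_w$ of degree $k-1$ are bounded away from zero in norm, and the remainders are uniformly $O(t^k)$. Each $p_w$ is nondecreasing and vanishes at $0$. Hence (6) gives
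$$p_w(t)\ge c\min\{1,t^{k-1}\}\quad\text{for all }t\ge0,$$
uniformly in $w$.

Let $x\in S$ with $e=h(x)<\infty$. Since $\langle q,x\rangle\ge0$ and
$$e\ge\ell_{x/2}(x)=\tfrac12\langle q,x\rangle+\tfrac12\langle H(\pi x/2),\pi x\rangle,$$
we obtain
$$\langle q,x\rangle\le2e,\qquad\|\pi x\|\le c\,(e+e^{1/k}). \tag{10}$$

Let $u^1,\dots,u^s\in S$ generate the same cone as $S$. For $0<\varepsilon\le1$,
$$e\ge\ell_{\varepsilon u^j}(x)=\langle q,x\rangle-\varepsilon\langle q+Kx,u^j\rangle+\langle H(\varepsilon\pi u^j),\pi x-\varepsilon\pi u^j\rangle .$$
Here $\|H(\varepsilon\pi u^j)\|\le c\varepsilon$. Dividing by $\varepsilon$ and optimizing over $\varepsilon$ gives
$$-\langle q+Kx,u^j\rangle\le c\,(e+\sqrt e+\|\pi x\|). \tag{11}$$

The polyhedron
$$X'=\{z\in S\mid\pi z=0,\ \langle q,z\rangle\le0,\ \langle q+Kz,u^j\rangle\ge0\text{ for all }j\}$$
contains $0$. It is contained in $X$, because for $z\in X'$ and $y\in S$ we have $\ell_z(y)=\langle q+Kz,y\rangle-\langle q,z\rangle\ge0$. By (10), (11) and Hoffman's theorem,
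$$d(x)\le\operatorname{dist}(x,X')\le c(e+e^{1/k}).$$
Lemma 3.3 completes the proof. □

For $\phi_h$, the exponent $\nu+1$ is optimal for every odd $\nu$. Indeed, if $S=R$ and $F(x)=x^\nu$, then $\phi_h(x)\le h(x)\le|x|^{\nu+1}$. For affine mappings we get $k=2$, a bound of the type in [14].

## 5. Counterexamples

Say that $\phi_h$ *fails at infinity* if $X\ne\emptyset$ and there is a sequence $\{x^j\}$ with $\phi_h(x^j)\to0$ and $d(x^j)\to\infty$. We use the same term for $\phi_f$. Such a sequence excludes a global error bound with any modulus.

The first result concerns the assumption that $S$ is polyhedral.

**Proposition 5.1** *Let $\Omega\subset R^m$ be a nonempty compact convex set that is not a polytope, and let $S=\Omega\times R^m$. Then there is a monotone affine mapping for which both $\phi_h$ and $\phi_f$ fail at infinity.*

**Proof.** The set $\Omega$ has infinitely many extreme points, so there are extreme points $a^j\to a\in\Omega$ with $a^j\ne a$. Define
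$$F(p,x)=(-x,\ p-a),$$
whose linear part is skew-symmetric. Let $N$ be the normal cone of $\Omega$ at $a$, and put $\psi(x)=\max_{p\in\Omega}\langle x,p-a\rangle$. Then $X=\{a\}\times N$, and
$$\phi_h(a,x)\le\phi_f(a,x)\le f(a,x)=\psi(x),\qquad d(a,x)=\operatorname{dist}(x,N).$$

Suppose that $\operatorname{dist}(x,N)\le c\psi(x)$ for all $x$. The vector $w=a^j-a$ lies in the polar cone of $N$. For large $j$, it follows that
$$\langle2w,x\rangle\le2\|w\|\operatorname{dist}(x,N)\le\psi(x)\quad\text{for all }x.$$
Hence $a+2w\in\Omega$. Then $a^j$ is the midpoint of two distinct points of $\Omega$, a contradiction.

So no such $c$ exists. Both functions are positively homogeneous, and we can therefore find $x^j$ with $\operatorname{dist}(x^j,N)=j$ and $\psi(x^j)\le1/j$. □

The next two examples concern the assumptions on $F$. In both, $S$ is a polyhedron.

**Example 5.1** Monotonicity on $R^n$ does not suffice without faithfulness, even for semialgebraic mappings. Let $S=R^2$ and $F=\nabla\psi$, where $\psi(x)=(\|x\|-x_2)^2$. The function $\psi$ is convex and continuously differentiable, and $X=\{0\}\times[0,\infty)$. Convexity gives $\ell_y(x)\le\psi(x)-\psi(y)$, so $\phi_h\le h\le\psi$. At $x^j=(j,j^3)$ we have $d(x^j)=j$ and $\psi(x^j)\le1/(4j^2)$. Thus $\phi_h$ fails at infinity.

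**Example 5.2** For a polynomial mapping, monotonicity on a neighborhood of $S$ cannot replace pseudo-monotonicity on $R^n$. Let
$$S=\{x\in R^3\mid x_2\ge1\},\qquad F(x)=(2x_3,\ -x_3^2,\ 2x_2x_3-2x_1).$$
The symmetric part of the Jacobian is $\operatorname{diag}(0,0,2x_2)$, so $F$ is monotone on $\{x_2\ge0\}$. The solution set is $X=\{(0,t,0)\mid t\ge1\}$. For $x=(x_1,x_2,0)\in S$ and $y\in S$,
$$\ell_y(x)=2x_1y_3-(x_2+y_2)y_3^2\le x_1^2/x_2 .$$
Thus $\phi_h$ fails at infinity along $x^j=(j,j^3,0)$. In particular, a Hölder bound on every compact set, which holds here by the Łojasiewicz inequality, does not imply a global bound, even when $X$ is a polyhedron.

## 6. Concluding remarks

In the generality of Theorem 3.1, the choice of merit function and the growth rate at infinity are forced.

- For $S=[0,\infty)$ and $F\equiv1$, we have $\phi_h(x)\le x=d(x)$ on $S$. So the linear growth in (1) cannot be improved.
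- In the same example, $f(\,\cdot\,;\alpha)\le1/(4\alpha)$ for $\alpha>0$. So $\phi_f(\,\cdot\,;\alpha,\lambda)$ is bounded on $S$.
- If $X$ has more than one point and $\beta>0$, then $h(\,\cdot\,;\beta)$ is positive on $X$, and so is $\phi_h(\,\cdot\,;\beta,\lambda)$.
- The mapping $F(x)=e^{-x}$ is analytic and pseudo-monotone on $R$. For $S=[0,\infty)$ it gives $X=\{0\}$ and $\phi_f(x)\le xe^{-x}$ on $S$. So part (d) does not extend to pseudo-monotone mappings.

We have not estimated the constant $c$ in (1), which involves Hoffman constants. We also do not know whether the exponent $\nu+3$ in Theorem 4.1 can be lowered to the value $\nu+1$ of the monotone case.
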